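\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\logloss}{\mathrm{LLoss}}

\title{Label Inference from Log-loss Scores by Expanding a Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggarwal, Kasiviswanathan, Xu, Feyisetan and Teissier proved that a polynomial-time adversary with arbitrary precision arithmetic can recover all $N$ labels of a hidden dataset from one log-loss score, for any number $K$ of classes. Their proof encodes the labels in a prime factorization. We give a proof that only multiplies out a product. If datapoint $i$ gives class $k$ a probability proportional to $1+kK^{N+i}$, then the score determines an integer in which the labels appear as consecutive base-$K$ digits. No primes are needed and, unlike in the earlier proofs by powers of two, the query has polynomial length. The same expansion handles noised scores without an exhaustive search.
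\end{abstract}

\section{Introduction}

A log-loss score summarizes in one number how well a list of predicted probabilities fits the true labels of a dataset. We consider $N\ge1$ datapoints and $K\ge2$ classes, numbered $0,\dots,K-1$. A \emph{labeling} is a vector $\sigma\in\{0,\dots,K-1\}^N$.

\begin{definition}[$K$-ary log-loss Score]\label{def:loss}
A prediction matrix is a matrix $\mathbf u\in[0,1]^{N\times K}$ whose rows sum to $1$. Its log-loss on a labeling $\sigma$ is
\[
\logloss(\mathbf u;\sigma):=-\frac1N\sum_{i=1}^N\ln u_{i,\sigma_i}.
\]
\end{definition}

How much does this number reveal about $\sigma$ to someone who chooses $\mathbf u$? The main theorem of \citet{A21} says that it reveals everything: one query and polynomial time suffice to recover $\sigma$ under arbitrary precision arithmetic. This is their Theorem~1 for two classes, and the first assertion of their Theorem~3 for $K$ classes. Thus a competition organizer or data curator who reports an exact score gives away the labels. Our purpose is to prove this theorem more simply.

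\begin{table}[ht]
\centering\small
\caption{Three proofs of single-query label inference. Each takes $u_{i,k}$ proportional to $w_{i,k}$ in row $i$. Here $p_i$ is the $i$th prime. The construction in the second row is not polynomial time.}
\label{tab:overview}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Weight $w_{i,k}$} & \textbf{Facts Used} & \textbf{Bits per Entry} & \textbf{Reference}\\ \hline\hline
$p_i^{\,k}$ & Unique factorization, size of $p_N$ & $O(K\log N)$ & \citet{A21}\\ \hline
$2^{k2^{i-1}}$ ($K=2$) & Binary notation & up to $\Theta(2^N)$ & \citet{A20}\\ \hline
$1+kK^{N+i}$ & Base-$K$ notation & $O(N\log K)$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Overview of Our Results.}
Theorem~\ref{thm:main} is the theorem above, for all $N$ and $K$ at once. It keeps the rational query, the polynomial running time and the $O(N)$ decoding operations of the original binary attack. The query and the decoder are both closed formulas. Table~\ref{tab:overview} compares the proofs. As a supplement, Theorem~\ref{thm:noise} reproves single-query inference from noised scores \citep[Theorem~4]{A21}. It covers every $K$ and uses $O(NK)$ arithmetic operations, where the original searches through all $2^N$ binary labelings.

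\medskip\noindent\textbf{Overview of Our Techniques.}
A score reveals a product with one factor for each datapoint. We use
\[
\prod_i(1+x_i)=1+\sum_i x_i+\text{cross terms}.
\]
We place the labels in different digits of $\sum_i x_i$, and shift them far enough to the left that every cross term lands beyond the last label.

\section{Problem Definition and Setting}

We describe a query by positive weights $w_{i,k}$. Put $Z_i=\sum_k w_{i,k}$ and $Z=\prod_i Z_i$, and submit $u_{i,k}=w_{i,k}/Z_i$. The adversary knows $Z$, and Definition~\ref{def:loss} reads
\begin{equation}\label{eq:product}
Z\,e^{-N\cdot\logloss(\mathbf u;\sigma)}=\prod_{i=1}^N w_{i,\sigma_i}.
\end{equation}
The proof by primes starts from the same rearrangement.

\medskip\noindent\textbf{Models of Computation.}
We work in the arbitrary precision arithmetic ($\mathsf{APA}$) model of \citet{A21}. Arithmetic operations, among which we count integer parts, $\exp$ and $\ln$, are exact. Since a count of such operations can conceal very long numbers, in Theorem~\ref{thm:main} we also bound the length of every integer used.

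Their additional multi-query results for $\phi$-bit arithmetic are separate statements, which we do not reprove.\footnote{If each response has only $\phi$ bits, then $M$ queries can distinguish at most $2^{M\phi}$ labelings, so $M\ge(N\log_2K)/\phi$. Under that reading, the query bounds in their Theorem~2 and in the second assertion of their Theorem~3 cannot hold in general: take $\phi=8\log_2N$ in the former, and fixed $\phi$ and $K$ in the latter.}

\medskip\noindent\textbf{Threat Model.}
A server holds $\sigma$ and answers a prediction matrix with its log-loss on the whole dataset. The adversary knows $N$, $K$ and, if the answer is noised, a bound on the error. It sees nothing else of the data.

\medskip\noindent\textbf{Related Work.}
\citet{W18} recovered competition labels from log-loss scores in small batches, searching each batch exhaustively. The prime-power query appears in \citet{A20} and is the basis of the theorem in \citet{A21}. That argument is short, but it relies on unique factorization for correctness. To run in polynomial time it must also generate $N$ primes, which calls for an estimate such as Chebyshev's bound on $p_N$.

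The closest earlier proof without primes is Theorem~2 of \citet{A20}. It uses the odds $2^{2^{i-1}}$, so that the labels become the binary digits of an \emph{exponent}. Variants treat noise \citep{A21} and multiple classes \citep{A22}. The weights are doubly exponential in $N$, so the query cannot be written out in polynomial time. One can instead scale the exponents down, as we recall was done in the Kaggle script of \citet{T17}. The probabilities are then irrational, and a finite query requires an approximation and an analysis of its error. Our weights put the labels in the digits of the \emph{product itself}, which keeps the query short and the argument exact.

The identity behind our construction, $\prod_i(1+a_iM)\equiv1+M\sum_i a_i\pmod{M^2}$, is classical. It underlies the additive homomorphism in the cryptosystem of \citet{P99}, and \citet{KG11} use a generalization of that homomorphism in a subset-sum cryptosystem. Our contribution is its application to label inference, which we have not seen elsewhere.

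\medskip\noindent\textbf{Additional Notation.}
The base-$K$ digit in \emph{position} $j\ge0$ of a nonnegative integer $P$ is $\lfloor P/K^j\rfloor\bmod K$.

\section{Label Inference from Raw Scores}

\begin{definition}
The single-query label inference problem is to choose one prediction matrix $\mathbf u$ and recover the unknown labeling $\sigma$, whatever it is, from $\ell=\logloss(\mathbf u;\sigma)$.
\end{definition}

\subsection{Single Query Label Inference with a Polynomial-time Adversary}

\begin{theorem}\label{thm:main}
For all $N\ge1$ and $K\ge2$, single-query label inference can be solved in the $\mathsf{APA}$ model in time polynomial in $N$ and $K$. The query is rational, and decoding takes $O(N)$ arithmetic operations.
\end{theorem}

\begin{proof}
Take $w_{i,k}=1+kK^{N+i}$. By~\eqref{eq:product}, the score gives the integer
\[
P:=Ze^{-N\ell}=\prod_{i=1}^N\bigl(1+\sigma_iK^{N+i}\bigr)\equiv1+\sum_{i=1}^N\sigma_iK^{N+i}\pmod{K^{2N+1}},
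\]
where the congruence holds because each term of the expansion that involves two or more labels is a multiple of $K^{2N+1}$. Since $0\le\sigma_i<K$, the label $\sigma_i$ is the base-$K$ digit of $P$ in position $N+i$.

As for the cost, $Z_i=K+\binom K2K^{N+i}\le K^{2N+2}$ and $P\le Z$, so all integers used have $O(N^2\log K)$ bits. Writing the query takes $O(NK)$ operations. Computing $Z$, $P$ and the $N$ digits takes $O(N)$.
\end{proof}

For example, take $K=10$, $N=3$ and $\sigma=(3,1,4)$. The adversary obtains
\[
P=30001\times100001\times4000001=1200052300\,\underline{413}\,0001,
\]
and reads the labels from right to left in positions $4$, $5$ and $6$. For binary labels, the attack predicts class $1$ with odds $1+2^{N+i}$ and returns bits $N+1,\dots,2N$ of $P$.

As in the original proof, the only real-valued step is the evaluation of $Ze^{-N\ell}$, which the $\mathsf{APA}$ model grants. This step is also polynomial time on a Turing machine. Read $\ell$ to within $1/(8NZ)$, obtaining $\tilde\ell$. Then $Ze^{-N\tilde\ell}=Pe^{\delta}$ with $|\delta|\le1/(8Z)$, which is within $2|\delta|P\le1/4$ of $P$. Since $0\le N\ell\le\ln Z$, summing $O(\log Z)$ terms of the exponential series gives $e^{-N\tilde\ell}$ to within $1/(8Z)$. After multiplication by $Z$ the total error is at most $3/8$, and rounding yields $P$.

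The price of avoiding primes is in the size of the polynomial: when $N$ is much larger than $K$, our query entries are longer than those of the prime construction (Table~\ref{tab:overview}).

\section{Label Inference from Noised Scores}

The proof of the main theorem is complete. In this section we apply the same expansion to inexact scores.

\begin{definition}
For $\tau>0$, the single-query $\tau$-robust label inference problem is to choose one prediction matrix $\mathbf u$ and recover $\sigma$ from any $\ell$ with $|\ell-\logloss(\mathbf u;\sigma)|\le\tau$.
\end{definition}

\subsection{$\tau$-Robust Label Inference without Exhaustive Search}

Noise corrupts the low-order digits of the product first. We therefore shift the labels to the right of the radix point, where the cross terms are smaller than they are. To withstand large noise we raise the weights to a power, as do \citet{A21,A22}. Algorithm~\ref{alg:noise} gives the details.

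\begin{algorithm}[ht]
\caption{Label Inference from One Noised Score}\label{alg:noise}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$, $K$ and an error bound $\tau>0$.
\STATE Set $\varepsilon\gets1/(2K^{2N})$ and $t\gets\lceil8N\tau/\varepsilon\rceil$.
\STATE Query with the weights $w_{i,k}=(1+\varepsilon kK^{i-1})^t$, and receive $\ell$.
\STATE \textbf{Return} the base-$K$ digits in positions $0,\dots,N-1$ of the integer nearest to $(\ln Z-N\ell)/(t\varepsilon)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:noise}
For every $\tau>0$, Algorithm~\ref{alg:noise} solves single-query $\tau$-robust label inference with $O(NK)$ arithmetic operations in the $\mathsf{APA}$ model.
\end{theorem}

\begin{proof}
Let $n=\sum_i\sigma_iK^{i-1}<K^N$ and $x_i=\varepsilon\sigma_iK^{i-1}$, so that $\sum_i x_i=\varepsilon n$. Since $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$,
\[
\Bigl|\frac1\varepsilon\sum_i\ln(1+x_i)-n\Bigr|\le\frac1{2\varepsilon}\sum_i x_i^2\le\frac{\varepsilon n^2}{2}<\frac14 .
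\]
By~\eqref{eq:product}, $(\ln Z-N\ell)/(t\varepsilon)$ differs from $\frac1\varepsilon\sum_i\ln(1+x_i)$ by at most $N\tau/(t\varepsilon)\le1/8$. It therefore rounds to $n$, whose digits are the labels. Each weight takes $O(1)$ operations using $\exp$ and $\ln$, and the remaining steps take $O(NK)$ in total.
\end{proof}

If $\tau\le1/(16NK^{2N})$, then $t=1$ and the query entries are rationals with $O(N\log K)$ bits. So a query of polynomial length needs only $\lceil2N\log_2K+\log_2N\rceil+4$ binary places of the score.

For fixed $\tau$, in contrast, Theorem~\ref{thm:noise} bounds arithmetic operations and not bit operations, because some probabilities are doubly exponentially small. This is unavoidable, by the packing argument of \citet{W18}. The $K^N$ possible scores are nonnegative and must be at least $2\tau$ apart, so one of them is at least $2\tau(K^N-1)$. Some entry of $\mathbf u$ is then at most $e^{-2\tau(K^N-1)}$.

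\section{Conclusion}

Polynomial-time recovery of all labels from one log-loss score needs only the distributive law and positional notation. With the weights $1+kK^{N+i}$, the labels are digits of the product that the score reveals, and the binary and multiclass cases have the same proof.

\begin{thebibliography}{9}

\bibitem[Aggarwal et~al.(2020)]{A20}
A.~Aggarwal, Z.~Xu, O.~Feyisetan and N.~Teissier.
On primes, log-loss scores and (no) privacy.
In \emph{Proceedings of the Second Workshop on Privacy in NLP}, pages 1--6, 2020. arXiv:2009.08559.

\bibitem[Aggarwal et~al.(2021)]{A21}
A.~Aggarwal, S.~P. Kasiviswanathan, Z.~Xu, O.~Feyisetan and N.~Teissier.
Label inference attacks from log-loss scores.
In \emph{ICML}, 2021. arXiv:2105.08266.

\bibitem[Aggarwal et~al.(2022)]{A22}
A.~Aggarwal, S.~P. Kasiviswanathan, Z.~Xu, O.~Feyisetan and N.~Teissier.
Reconstructing test labels from noisy loss functions.
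In \emph{AISTATS}, 2022. arXiv:2107.03022.

\bibitem[Kate and Goldberg(2011)]{KG11}
A.~Kate and I.~Goldberg.
Generalizing cryptosystems based on the subset sum problem.
\emph{International Journal of Information Security}, 10, 2011.

\bibitem[Paillier(1999)]{P99}
P.~Paillier.
Public-key cryptosystems based on composite degree residuosity classes.
In \emph{EUROCRYPT}, pages 223--238, 1999.

\bibitem[Trott(2017)]{T17}
O.~Trott.
The ``perfect score'' script.
Kaggle notebook, Data Science Bowl, 2017. Cited from memory.

\bibitem[Whitehill(2018)]{W18}
J.~Whitehill.
Climbing the Kaggle leaderboard by exploiting the log-loss oracle.
In \emph{Workshops at the Thirty-Second AAAI Conference on Artificial Intelligence}, 2018. arXiv:1707.01825.

\end{thebibliography}

\end{document}
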